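# Limits of Tuning Weight Decay with the Fisher Matrix: Sharp Regret Bounds for Linear Models

Claude

*Autonomous unpublished manuscript*

Natural gradient learning computes a Fisher matrix, and reusing it in an information criterion is a cheap substitute for cross validation. We determine what this saving costs. We consider models linear in $m$ weights, trained with weight decay on $n\ge 2m$ examples with unit gaussian noise. The one-dimensional projections of the input are subgaussian and have bounded densities, with a sufficiently large fixed constant. Regret is the generalization error in excess of that of the best regularization strength, capped at one. Among all rules that see only the sample Fisher matrix and the training loss function, the minimax expected regret has exact order $\sqrt m/n+m^2/n^2$. Among rules that see the individual examples, it has exact order $\sqrt m/n$. The Fisher matrix therefore suffices for rate-optimal tuning if and only if $m=O(n^{2/3})$. When $m$ is proportional to $n$, we also construct, for any prescribed factor, a family of problems on which every such rule can lose that factor while leave-one-out cross validation is asymptotically optimal. The constant of the input class then depends on the factor.

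## 1 Introduction

The benefit of regularization depends on how its strength is chosen. Cross validation (Stone, 1974) makes the choice by returning to individual examples. Many cheaper methods use only the training loss and its curvature. They include $C_L$ (Mallows, 1973), generalized cross validation (GCV; Golub, Heath, & Wahba, 1979), and the evidence (MacKay, 1992).

Park, Murata, and Amari (2004) developed this approach for natural gradient learning. They modified the network information criterion (NIC; Murata, Yoshizawa, & Amari, 1994) and evaluated it with the Fisher matrix that the learning algorithm had already computed. In their experiments it performed about as well as cross validation, at a fraction of the cost. Their theory keeps the number of weights fixed as the sample grows, but in their benchmarks the two numbers are comparable. This raises the question of whether some criterion that shares the Fisher matrix can replace cross validation for large models.

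For linear models, the known results are mostly positive. Li (1986) and Kneip (1994) proved optimality properties of $C_L$ for the error at the training inputs. For new inputs, GCV tunes consistently in proportional dimension if the input is a linear image of independent coordinates (Patil, Wei, Rinaldo, & Tibshirani, 2021; Hastie, Montanari, Rosset, & Tibshirani, 2022). Under a similar assumption, Su, Huang, Jin, and Zhao (2025) found no asymptotic cost in tuning from summary statistics.

The closest negative result is due to Luo, Li, and Sur (2024). They showed that GCV misestimates the error for rotationally invariant designs, and they repaired it with another criterion computed from the same summary statistics. This leaves open whether one repair can serve all well-behaved input distributions. Moreover, misestimating the error does not imply choosing badly. If the teacher is drawn from $N(0,\tau^2I)$, the strength $1/\tau^2$ is Bayes optimal for every input distribution, however much the error curves differ.

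In this letter, we prove lower bounds on the quality of the choice itself, for every rule based on the Fisher matrix and the training loss, and we match them with upper bounds. We know of no earlier bound on the tuning regret of this whole class. Section 2 gives the lower bounds, section 3 gives methods that attain them, and section 4 compares them with the modified NIC.

## 2 Theory of Tuning with the Fisher Matrix

**2.1 Learning Model and Tuning Rules.** Consider the gaussian noise model

$$y=\theta^{*\top}x+\epsilon,\qquad x\in\mathbb R^m,\qquad \epsilon\sim N(0,1)\ \text{independent of }x. \tag{2.1}$$

For example, $x$ may be the output of a fixed hidden layer. An *environment* $P$ consists of a teacher $\theta^*$ and a law of $x$. Let $\mathcal P_K$ be the class of environments in which, for every unit vector $v$,

$$E\exp\{(v^\top x)^2/K^2\}\le2,\qquad v^\top x\ \text{has a density bounded by }K. \tag{2.2}$$

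The teacher is unrestricted. These conditions make $\Sigma=E[xx^\top]$ well conditioned.

We collect $n$ independent examples in $X\in\mathbb R^{n\times m}$ and $\mathbf y\in\mathbb R^n$. Throughout, $\gamma=m/n\le1/2$. The training loss is $L(\theta)=|\mathbf y-X\theta|^2/(2n)$, and the sample Fisher matrix is $F=X^\top X/n$. Weight decay of strength $\alpha\in[0,\infty]$ gives

$$\bar\theta(\alpha)=\operatorname*{argmin}_\theta\Big\{L(\theta)+\frac{\alpha}{2n}|\theta|^2\Big\},\qquad \bar\theta(\infty)=0.$$

We also write $\lambda=\alpha/n$. Twice the excess generalization error is

$$R(\alpha)=(\bar\theta(\alpha)-\theta^*)^\top\Sigma\,(\bar\theta(\alpha)-\theta^*).$$

A *rule* $\hat\alpha$ is any measurable, possibly randomized, function of the data. Its regret is

$$\mathrm{Reg}(\hat\alpha)=R(\hat\alpha)-\min_\alpha R(\alpha).$$

The benchmark is thus the ideal strength $\alpha_D^{\rm gen}$ of Park et al. (2004).

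We call $\hat\alpha$ a *Fisher rule* if it depends on the data only through

$$T=(X^\top X,\ X^\top\mathbf y,\ \mathbf y^\top\mathbf y).$$

Knowing $T$ is the same as knowing the whole function $L$. It determines $F$, the regularization path, and the trajectories of batch gradient and natural gradient learning. Minimizing $C_L$ or GCV, maximizing the evidence, and the implementation in equations 3.5 to 3.7 of Park et al. are all Fisher rules. We place no limit on computation. Define

$$\mathcal R_{\rm all}=\inf_{\hat\alpha}\ \sup_{P\in\mathcal P_K}E_P\min\{1,\mathrm{Reg}(\hat\alpha)\}, \tag{2.3}$$

and define $\mathcal R_{\rm F}$ by restricting the infimum to Fisher rules.

**2.2 Environments That the Fisher Matrix Cannot Distinguish.** Let $k=m-1\ge1$, $0<\delta<1$, and $b>0$. Let $w$ be a random variable with values in $[w_-,w_+]\subset(0,\infty)$ and mean one. Take $z\sim N(0,I_k)$ and $z'\sim N(0,1)$, with $w,z,z'$ independent. We use two kinds of environment:

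$$P_{\rm ell}:\ x=(\sqrt w\,z,\ \delta z'),\qquad\qquad P_M:\ x=(M^{1/2}z,\ \delta z'), \tag{2.4}$$

where $w_-I\preceq M\preceq w_+I$. The teacher is always $\theta^*=(0,b/\delta)$, so that $y=bz'+\epsilon$. Thus $k$ inputs are irrelevant, and one weak input carries the signal.

Given $w$, every unit projection of $x$ is gaussian with variance in $[\min(w_-,\delta^2),w_+]$. Hence all these environments belong to a class $\mathcal P_K$ with $K$ independent of $m$ and $n$.

Let $H$ be uniformly distributed over the $n\times k$ matrices with orthonormal columns. Independently, let $w_1,\dots,w_n$ be independent copies of $w$, and put

$$M=H^\top\operatorname{diag}(w_1,\dots,w_n)\,H. \tag{2.5}$$

Write $\mathbb P_0$ for sampling from $P_{\rm ell}$. Write $\mathbb P_1$ for drawing $M$ once and then sampling from $P_M$.

**Lemma 1.** *The statistic $T$ has exactly the same law under $\mathbb P_0$ and $\mathbb P_1$.*

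The proof is in appendix B. It is a variant of the classical relation between Wishart and matrix beta laws (Olkin & Rubin, 1964). That a random scale $w$ changes the sample spectrum is also well known (El Karoui, 2009). The remaining work is to make the two explanations of that spectrum call for different strengths.

Write $\bar\theta(\alpha)=(u,\beta/\delta)$, where $u=u(\alpha)\in\mathbb R^k$ and $\beta=\beta(\alpha)\in\mathbb R$ are functions of $T$. With $R_0=|u|^2+(\beta-b)^2$, we have

$$R=R_0\ \text{ under }\mathbb P_0,\qquad R=R_0+u^\top(M-I)u\ \text{ under }\mathbb P_1. \tag{2.6}$$

**2.3 Lower Bounds.** Learning the weak input requires a small $\alpha$, which lets noise enter the directions where $F$ is small. Under $\mathbb P_1$, future inputs also tend to be small in those directions. Under $\mathbb P_0$, they do not. The first theorem makes this conflict extreme.

**Theorem 1.** *Fix $\Lambda\ge2$ and $0<\gamma_0\le1/2$. There are $K,c>0$, depending only on $\Lambda$ and $\gamma_0$, such that for $\gamma_0n\le m\le n/2$ there is a family $\mathcal Q\subset\mathcal P_K$ with a common teacher for which every Fisher rule satisfies*

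$$\sup_{P\in\mathcal Q}P\Big\{R(\hat\alpha)\ge\Lambda\min_\alpha R(\alpha)\ \text{ and }\ \mathrm{Reg}(\hat\alpha)\ge1\Big\}\ge\frac12-o(1).$$

*Also, $\inf_{P\in\mathcal Q}P\{\min_\alpha R(\alpha)\ge c\}=1-o(1)$. The remainders tend to zero as $n\to\infty$, uniformly in $m$ and in the rule.*

Because the teacher is common to the family, the bound holds even for a rule that is told $\theta^*$.

To find the exact order of the regret, we take $w=1/2$ or $3/2$ with equal probabilities in the rest of this section. We first adjust the signal so that the error curve has two separated wells with a prescribed difference in depth.

**Lemma 2.** *There are absolute constants $\delta\le0.01$, $m_1$, and $C_1$ with the following property. Let $m_1\le m\le n/2$ and $0\le d\le10^{-4}\gamma$. Then there are a number $b$ with $b^2\in[\gamma/10,40\gamma]$, a deterministic function $\rho\le C_1\gamma$, and strengths $\alpha_-\le\delta n$ and $\alpha_+$ such that*

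$$\rho(\alpha_+)=\min_\alpha\rho(\alpha),\qquad \rho(\alpha_-)=\min_{\alpha\le n}\rho(\alpha)=\rho(\alpha_+)+d, \tag{2.7}$$

*and, with $\mathbb P_0$-probability at least $0.95$,*

$$\sup_\alpha|R_0(\alpha)-\rho(\alpha)|\le C_1\frac{\sqrt m}{n},\qquad \beta(\alpha_-)-\beta(\alpha_+)\ge\frac{\sqrt\gamma}{4}. \tag{2.8}$$

Next we evaluate the term of equation 2.6 whose presence a Fisher rule cannot detect.

**Lemma 3.** *In the setting of lemma 2, there are absolute constants $\gamma_1,C_2>0$ such that, if $\gamma\le\gamma_1$, then with $\mathbb P_1$-probability at least $0.9$ both equation 2.8 and*

$$\sup_\alpha\Big|u^\top(M-I)u-\frac{\gamma^2}{4}a^2(1-2a)\Big|\le C_2\Big(\gamma^{5/2}+\frac{\sqrt m}{n}\Big) \tag{2.9}$$

*hold, where $a=1/(1+\lambda)$.*

This term lowers the weakly regularized well by about $\gamma^2/4$ and, to leading order, does not lower the other. With $d=\gamma^2/8$, the two environments therefore prefer different wells.

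**Theorem 2.** *There are absolute constants $K_0,n_0,c>0$ such that, for $K\ge K_0$, $n\ge n_0$, and $1\le m\le n/2$,*

$$\mathcal R_{\rm F}\ge c\Big(\frac{\sqrt m}{n}+\frac{m^2}{n^2}\Big),\qquad \mathcal R_{\rm all}\ge c\,\frac{\sqrt m}{n}.$$

The term $\sqrt m/n$ comes from the familiar difficulty of selecting between nearly tied predictors (see Juditsky, Rigollet, & Tsybakov, 2008). The term $m^2/n^2$ is the cost of using only $T$. Appendixes C to F prove these four statements.

## 3 Methods That Attain the Bounds

Two classical criteria suffice. Let $\bar\theta^{\,i}(\alpha)$ minimize $\sum_{j\ne i}(y_j-\theta^\top x_j)^2+\alpha|\theta|^2$, and define

$$C_L(\alpha)=2L(\bar\theta(\alpha))+\frac2n\operatorname{tr}\{(F+\lambda I)^{-1}F\},\qquad CV(\alpha)=\frac1n\sum_{i=1}^n\{y_i-x_i^\top\bar\theta^{\,i}(\alpha)\}^2.$$

Let $\hat\alpha_L$ and $\hat\alpha_{cv}$ be their smallest minimizers over $[0,\infty]$. The first is a Fisher rule.

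**Theorem 3.** *For every $K$ there are $C$ and $n_0$ such that, for $n\ge n_0$, $1\le m\le n/2$, and $P\in\mathcal P_K$,*

$$E\min\{1,\mathrm{Reg}(\hat\alpha_L)\}\le C\Big(\frac{\sqrt m}{n}+\frac{m^2}{n^2}\Big),\qquad E\min\{1,\mathrm{Reg}(\hat\alpha_{cv})\}\le C\frac{\sqrt m}{n}.$$

The proof, in appendix G, follows the stability approach to leave-one-out estimates (Bousquet & Elisseeff, 2002). Combining the three theorems gives the main conclusion.

**Corollary 4.** *Fix $K\ge K_0$. For large $n$, uniformly in $1\le m\le n/2$,*

$$\mathcal R_{\rm F}\asymp\frac{\sqrt m}{n}+\frac{m^2}{n^2},\qquad \mathcal R_{\rm all}\asymp\frac{\sqrt m}{n},\qquad \frac{\mathcal R_{\rm F}}{\mathcal R_{\rm all}}\asymp1+\frac{m^{3/2}}{n}.$$

*Thus a rate-optimal Fisher rule exists if and only if $m=O(n^{2/3})$. Moreover, uniformly on the families of theorem 1, $R(\hat\alpha_{cv})/\min_\alpha R(\alpha)\to1$ in probability.*

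## 4 Comparison with the Modified NIC

For model 2.1, the criterion implemented by Park et al. (2004) is

$$NIC_{\rm reg}(\alpha)=L(\bar\theta)+\frac1{2n}\operatorname{tr}\big\{(F+2\lambda I)^{-1}\big(2L(\bar\theta)F+\lambda^2\bar\theta\bar\theta^\top\big)\big\}. \tag{4.1}$$

We read the residual sum in their equation 3.5 as a mean, as their definition of $\bar G$ requires. Theorems 1 and 2 apply under either reading.

A simple example shows that this criterion does not attain $\mathcal R_{\rm F}$. Let $x\sim N(0,I)$ and $\theta^*=0$, and let $m\to\infty$ with $\gamma\to0$. Put $s=\alpha/(n+\alpha)$ and $\xi=X^\top\mathbf y/n$. Then $\|F-I\|\to0$ and $|\xi|^2/\gamma\to1$ in probability. Uniformly in $s\in[0,1]$,

$$\bar\theta=(1-s)\xi+o_p(\sqrt\gamma),\qquad 2L(\bar\theta)=1+o_p(1),\qquad|\lambda\bar\theta|\le|\xi|.$$

The rank-one term in equation 4.1 therefore contributes $O_p(\gamma/n)$, and

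$$\frac2\gamma\{NIC_{\rm reg}(\alpha)-L(\bar\theta(0))\}=s^2+\frac{1-s}{1+s}+o_p(1).$$

The limit is strictly convex. Its minimizer $s_0\approx0.466$ solves $s(1+s)^2=1$. Since $R(\infty)=0$, the regret is

$$\{(1-s_0)^2+o_p(1)\}\,\gamma\approx0.29\,m/n.$$

This example lies outside the expansion of Park et al., which requires a nonzero teacher. It shows that, in this regime, the worst-case regret of their criterion is at least of order $m/n$. A better use of the same matrix lowers it to order $\sqrt m/n+m^2/n^2$, and by theorem 2 no use of that matrix lowers the order further.

## 5 Conclusion and Discussion

For linear models with well-behaved inputs, sharing the Fisher matrix between learning and tuning need not cost anything in minimax order up to about $n^{2/3}$ weights. Beyond that point, the training loss function omits information needed to choose the regularization strength. In proportional dimension, every Fisher rule has worst-case regret bounded away from zero, while leave-one-out cross validation has regret $O(n^{-1/2})$.

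The lower bounds apply to any general method that reduces to a Fisher rule when only the output layer is trained. They do not cover criteria that use the gradients of individual examples, such as NIC with the full empirical matrix $\bar G$. The upper bounds are proved only for model 2.1 under condition 2.2, and we have not optimized constants. A natural next question is how the regret decreases when the learner keeps a separate Fisher matrix for each of a few parts of the sample.

## Appendix A. Preliminary Estimates

Here $P\in\mathcal P_K$ and $n$ is large. Constants may depend on $K$ and on the fixed order $p$ of a moment. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm of the size of a random scalar, vector, or matrix.

**A.1 Sample Matrices.** Condition 2.2 gives

$$cI\preceq\Sigma\preceq CI,\qquad\|v^\top x\|_p\le C|v|,\qquad\|x\|_p\le C\sqrt m.$$

It also makes $F$ invertible almost surely. We use two results from Vershynin (2012, remark 5.40 and corollary 5.35).

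- With probability at least $1-2e^{-ct^2}$, we have $\|F-\Sigma\|\le\max(r,r^2)$, where $r=C\sqrt\gamma+t/\sqrt n$. In particular, $\|F-\Sigma\|_p\le C\sqrt\gamma$.
- The singular values of an $n\times k$ standard gaussian matrix $Z$ are within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$. For $k\le n/2$, the spectrum of $Z^\top Z/n$ therefore lies in $[1/16,4]$ with probability at least $1-2e^{-cn}$.

For a set $J$ of at most two indices, put

$$F^J=\frac1n\sum_{i\notin J}x_ix_i^\top,\qquad\xi^J=\frac1n\sum_{i\notin J}\epsilon_ix_i,\qquad\Omega^J=\{\kappa^{-1}I\preceq F^J\preceq\kappa I\}.$$

We omit the superscript when $J$ is empty. For a large constant $\kappa$, the spectrum of $\Sigma$ lies in $[\kappa^{-1},\kappa]$, and

$$P(\Omega^J)\ge1-Ce^{-cn}. \tag{A.1}$$

Only the lower eigenvalue bound needs proof. Let $X'$ consist of $n-2$ rows of $X$. For unit $v$, the density of $X'v$ is at most $K^{n-2}$, so $P(|X'v|\le2t\sqrt n)\le(Ct)^{n-2}$. On the event $\|X\|\le C\sqrt n$, a net of $(C/t)^m$ unit vectors approximates every $X'v$ within $t\sqrt n$. The union bound $(C/t)^m(Ct)^{n-2}$ is at most $e^{-n}$ for a small constant $t$, because $m\le n/2$.

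**A.2 Stability.** Put $s=\alpha/(n+\alpha)$, and write $\theta^*=|\theta^*|v^*$ with $|v^*|=1$. Define

$$B^J=\{(1-s)F^J+sI\}^{-1},\qquad f_1^J=1_{\Omega^J}\frac{(1-s)B^J\xi^J}{\sqrt\gamma},\qquad f_2^J=-1_{\Omega^J}B^Jv^*.$$

Let $h_1=\sqrt\gamma$ and $h_2=s|\theta^*|$. On $\Omega^J$, the estimator trained without the examples in $J$ differs from $\theta^*$ by

$$\Delta^J=h_1f_1^J+h_2f_2^J.$$

Let $U$ be the set of complex $s$ within distance $1/(2\kappa^2)$ of $[0,1]$. On $\Omega^J$, the matrix $B^J$ is holomorphic on $U$ and $\|B^J\|\le2\kappa$. Transposes below involve no conjugation. Cauchy's formula and Minkowski's inequality give, for a random holomorphic function $\Phi$,

$$\Big\|\sup_{s\in[0,1]}|\Phi(s)|\Big\|_2\le C\sup_{s\in U}\|\Phi(s)\|_2. \tag{A.2}$$

For $s\in U$, $\mu\in\{1,2\}$, and $J'=J\cup\{j\}$ with $j\notin J$ and $|J'|\le2$, we claim

$$\|f_\mu^J\|_p+\|f_\mu^{J'}\|_p\le C,\qquad\|f_\mu^J-f_\mu^{J'}\|_p\le Cn^{-1/2}. \tag{A.3}$$

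The first bound holds because $\xi^J$ is $N(0,F^J/n)$ given $X$. On $\Omega^J\cap\Omega^{J'}$,

$$f_\mu^J-f_\mu^{J'}=\frac{1-s}{n}B^Jx_j\Big(1_{\{\mu=1\}}\frac{\epsilon_j}{\sqrt\gamma}-x_j^\top f_\mu^{J'}\Big). \tag{A.4}$$

Since $x_j$ is independent of $f_\mu^{J'}$, this has $L^p$ norm at most $C\sqrt m/(n\sqrt\gamma)=Cn^{-1/2}$. The complementary event contributes an exponentially small amount, by equation A.1 and Hölder's inequality.

**A.3 Concentration of the Error Curve.** Suppose $|\theta^*|^2\le A\gamma$, and put $\tilde R=\Delta^\top\Sigma\Delta$, which equals $1_\Omega R$ for real $s$. With $C$ now depending also on $A$,

$$\sup_sE\tilde R\le C\gamma,\qquad\Big\|\sup_{s\in[0,1]}|\tilde R-E\tilde R|\Big\|_2\le C\frac{\sqrt m}{n}. \tag{A.5}$$

Indeed, equation A.3 gives $\|\Delta^J\|_p\le C\sqrt\gamma$ on $U$, which proves the first bound. On $\Omega\cap\Omega^j$, equation A.4 and the resolvent identity give

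$$\Delta-\Delta^j=\frac{1-s}{n}\Big(1-\frac{1-s}{n}x_j^\top Bx_j\Big)B^jx_j\,(\epsilon_j-x_j^\top\Delta^j).$$

The factor in large parentheses is bounded, since $|x_j|^2/n\le\|F\|\le\kappa$. The vector $B^j\Sigma\Delta^j$ is independent of $x_j$. Expanding the quadratic form, and treating the complementary event as before, we obtain

$$\|\tilde R-\Delta^{j\top}\Sigma\Delta^j\|_2\le C(\sqrt\gamma/n+m/n^2)\le C\sqrt\gamma/n.$$

By the inequality of Efron and Stein (1981), the variance of $\tilde R(s)$ is at most the sum over $j$ of the squares of these norms. This is at most $Cm/n^2$, and equation A.2 completes the proof.

## Appendix B. Proof of Lemma 1

Write $X=(X_1,\delta\mathbf z')$. Let $Z$ be an $n\times k$ standard gaussian matrix, with $W=Z^\top Z$ and $H=ZW^{-1/2}$. Then $H$ is uniformly distributed and independent of $W$. Construct $M$ from this $H$ by equation 2.5, so that $M$ is independent of $W$. The matrix $X_1^\top X_1$ is distributed as

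$$Z^\top\operatorname{diag}(w_i)Z=W^{1/2}MW^{1/2}\ \text{ under }\mathbb P_0,\qquad M^{1/2}WM^{1/2}\ \text{ under }\mathbb P_1.$$

These two matrices have the same eigenvalues. Each has a law invariant under orthogonal conjugation, and such a law is determined by the law of the eigenvalues. Hence the two laws agree.

In both cases, $\mathbf z'$ and the noise vector $\boldsymbol\epsilon$ are independent standard gaussian vectors, independent of $X_1$. By rotation invariance in $\mathbb R^n$, the conditional law of the Gram matrix of $(X_1,\mathbf z',\boldsymbol\epsilon)$ depends only on $X_1^\top X_1$. The statistic $T$ is the same function of this Gram matrix in both cases. ∎

We record a formula for later use. Put

$$F_1=X_1^\top X_1/n,\qquad g=(nF_1)^{-1/2}X_1^\top\boldsymbol\epsilon,\qquad g'=(nF_1)^{-1/2}X_1^\top\mathbf z'.$$

The vectors $g,g'$ are independent $N(0,I_k)$, independent of $X_1$ and, under $\mathbb P_1$, of $(M,X_1)$. The normal equations are

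$$u=(F_1+\lambda I)^{-1}F_1^{1/2}\,\frac{g+(b-\beta)g'}{\sqrt n},\qquad\frac{\lambda\beta}{\delta^2}=\frac{\mathbf z'^\top(\mathbf y-X\bar\theta)}{n}. \tag{B.1}$$

## Appendix C. Proof of Theorem 1

Set

$$b^2=8\Lambda,\qquad\eta=\frac{\gamma_0}{1600\Lambda b^2},\qquad\delta^2=\eta/8.$$

Let $w=\eta$ with probability $1-\gamma_0/8$. Otherwise let $w=w_+$, where $w_+$ is chosen so that $Ew=1$. Let $\mathcal Q$ consist of the environments in equation 2.4. The estimates below hold with probability $1-o(1)$, simultaneously for all $\alpha$.

In each environment, $|\mathbf z'|\le2\sqrt n$ and $|\mathbf y-X\bar\theta|\le|\mathbf y|\le2b\sqrt n$. By equation B.1,

$$\beta\ge b/2\quad\Longrightarrow\quad\lambda\le8\delta^2=\eta. \tag{C.1}$$

*The elliptical environment.* At most $\gamma_0n/4\le k/2$ examples have $w_i=w_+$. The others contribute a matrix of norm at most $4\eta$ to $F_1$. Also $F_1\succeq(\eta/16)I$. Hence the smallest $\lceil k/2\rceil$ eigenvalues of $F_1$ lie in $[\eta/16,4\eta]$. Let $\Pi$ project onto the corresponding eigenvectors. If $\beta\ge b/2$, equations B.1 and C.1 give

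$$|u|^2\ge\frac{\eta/16}{(5\eta)^2}\cdot\frac1n\min_t|\Pi(g+tg')|^2. \tag{C.2}$$

The minimum has the law $\chi^2_{\lceil k/2\rceil-1}$, so it exceeds $\gamma_0n/4$. Thus $\beta\ge b/2$ implies $R\ge\gamma_0/(1600\eta)=\Lambda b^2$, whereas $R(\infty)=b^2$.

*The gaussian environments.* Under any $P_M$, the least squares error $R(0)$ is distributed as a ratio $\chi^2_m/\chi^2_{n-m+1}$, so $R(0)\le2$. On the other hand, $\beta<b/2$ implies $R\ge b^2/4=2\Lambda$.

By lemma 1, the event $\{\beta(\hat\alpha)\ge b/2\}$ has the same probability under $\mathbb P_0$ and $\mathbb P_1$. If this probability is at least $1/2$, the first claim holds at $P_{\rm ell}$. Otherwise it holds on average over $M$, and hence at some $P_M$.

For the last claim, note that in every environment of $\mathcal Q$ the spectrum of $F_1$ lies in $[\eta/16,4w_+]$. If $\beta\ge b/2$, the argument for equation C.2 with $\Pi=I$ bounds $|u|^2$ below by a positive constant, and $R\ge\eta|u|^2$. If $\beta<b/2$, then $R\ge b^2/4$. ∎

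## Appendix D. Proof of Lemma 2

We work under $\mathbb P_0$. Fix $\varepsilon=10^{-6}$ and any $b>0$ with $b^2\in[\gamma/10,40\gamma]$. Define

$$Q=\frac1n\min_t|F_1^{-1/2}(g+tg')|^2=\frac1n\Big\{g^\top F_1^{-1}g-\frac{(g^\top F_1^{-1}g')^2}{g'^\top F_1^{-1}g'}\Big\}.$$

For large $m$, the following hold together with probability at least $0.99$:

$$\tfrac1{32}I\preceq F_1\preceq6I,\qquad\gamma/7\le Q\le33\gamma,\qquad R_0(0)\le Q+\varepsilon\gamma,\qquad|X\bar\theta(0)|^2\le Cm. \tag{D.1}$$

The first statement follows from section A.1. On that event, the subtracted ratio in $Q$ has conditional mean at most $32$. Since $|g|^2/m\to1$, the second follows. The least squares error $\beta(0)-b$ is conditionally centered gaussian, with variance distributed as $1/\chi^2_{n-k}$, so it is $O_p(n^{-1/2})$. Equation B.1 then gives the third statement. The fourth follows from $E|X\bar\theta(0)|^2=nb^2+m$. None of these quantities depends on $\delta$.

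On this event, equation B.1 gives

$$|u|^2\ge Q/(1+32\lambda)^2.$$

Comparing the penalized loss at $\bar\theta(\alpha)$ and at $0$ gives $\alpha|\bar\theta(\alpha)|^2\le|X\bar\theta(0)|^2$. Hence $\beta^2\le C\gamma\delta^2/\lambda$. We can therefore fix an absolute $\delta\le0.01$ so small that

$$R_0\ge Q+(\beta-b)^2-\varepsilon\gamma\qquad(\lambda\le\delta), \tag{D.2}$$

$$R_0\ge b^2+\frac{Q}{(1+32\lambda)^2}-\varepsilon\gamma,\qquad|\beta|\le\varepsilon\sqrt\gamma\qquad(\lambda\ge\delta). \tag{D.3}$$

With $\delta$ fixed, equation A.5 applies with absolute constants. Put $\rho=E[1_\Omega R_0]\le C_1\gamma$. For suitable $C_1$ and $m_1$, there is an event $\mathcal E$ of probability at least $0.95$ on which equation D.1 holds and

$$\sup_\alpha|R_0-\rho|\le C_1\sqrt m/n\le\varepsilon\gamma.$$

Let $\rho_-$ and $\rho_+$ be the minima of $\rho$ over $\lambda\le\delta$ and $\lambda\ge\delta$, attained at $\alpha_-$ and $\alpha_+$. Since $R_0(\infty)=b^2$, on $\mathcal E$ we have

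$$|\rho_--Q|\le2\varepsilon\gamma,\qquad|\rho_+-b^2|\le2\varepsilon\gamma.$$

The event $\mathcal E$ is nonempty. Therefore the deterministic number $\rho_--\rho_+$ exceeds $0.04\gamma$ when $b^2=\gamma/10$ and is negative when $b^2=40\gamma$. It is continuous in $b$, because $\rho$ is a quadratic polynomial in $b$ with coefficients continuous in $s\in[0,1]$. Choose $b$ so that $\rho_--\rho_+=d$.

For $\delta\le\lambda\le1$, equation D.3 gives

$$\rho\ge\rho_++\Big(\frac1{7\cdot33^2}-4\varepsilon\Big)\gamma\ge\rho_++10^{-4}\gamma.$$

This proves equation 2.7. Finally, on $\mathcal E$, equation D.2 gives $(\beta(\alpha_-)-b)^2\le4\varepsilon\gamma$, and equation D.3 gives $|\beta(\alpha_+)|\le\varepsilon\sqrt\gamma$. Since $b\ge\sqrt{\gamma/10}$, equation 2.8 follows. ∎

## Appendix E. Proof of Lemma 3

By lemma 1, equation 2.8 holds with $\mathbb P_1$-probability at least $0.95$. On that event, $\sup_\alpha|\beta-b|=O(\sqrt\gamma)$. Below we use finitely many further bounds, each obtained from section A.1 or from Markov's inequality. We choose their absolute constants so that they fail with total probability at most $0.05$, and then take $\gamma_1$ small. Matrix remainders are in operator norm.

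Put $N=M-I$ and $D=F_1-I$. Represent $H$ by a gaussian matrix $Z$ with rows $z_i^\top$, as in appendix B. Then

$$N=S^{-1/2}YS^{-1/2},\qquad S=\frac1nZ^\top Z,\qquad Y=\frac1n\sum_i(w_i-1)z_iz_i^\top.$$

The matrix $Y$ is a difference of two subgaussian sample second-moment matrices, each with mean $I$. Hence $Y$ and $S-I$ are $O(\sqrt\gamma)$, and $N=Y+O(\gamma)$. Also $F_1=M^{1/2}S'M^{1/2}$, where $S'$ is a copy of $S$ independent of $M$. Thus

$$D=N+(S'-I)+O(\gamma)=O(\sqrt\gamma).$$

Uniformly in $a\in[0,1]$,

$$(F_1+\lambda I)^{-1}F_1^{1/2}=a(I+aD)^{-1}(I+D)^{1/2}=a\{I+(\tfrac12-a)D\}+O(\gamma).$$

Since $|g|$ and $|g'|$ are $O(\sqrt m)$, equation B.1 gives

$$u=\frac a{\sqrt n}\{g+(\tfrac12-a)Dg+(b-\beta)g'\}+O(\gamma^{3/2}).$$

Consequently,

$$u^\top Nu=\frac{a^2}{n}\{g^\top Ng+(1-2a)g^\top NDg+2(b-\beta)g^\top Ng'\}+O(\gamma^{5/2}). \tag{E.1}$$

The three forms in $g,g'$ do not depend on $\alpha$. Given $(M,X_1)$, their means are $\operatorname{tr}N$, $\operatorname{tr}(ND)$, and $0$, and their variances are $O(m)$. Replacing them by their means costs $O(\sqrt m/n)$.

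The trace $\operatorname{tr}N=\sum_i(w_i-1)(HH^\top)_{ii}$ is centered with variance at most $k/4$, so it is $O(\sqrt m)$. Next,

$$\operatorname{tr}(ND)=\operatorname{tr}Y^2+\operatorname{tr}\{N(S'-I)\}+O(m\gamma^{3/2}).$$

Given $M$, the middle term is centered with variance $2\operatorname{tr}(N^2)/n\le1$. Finally,

$$\operatorname{tr}Y^2=\frac1{4n^2}\sum_i|z_i|^4+\frac1{n^2}\sum_{i\ne j}(w_i-1)(w_j-1)(z_i^\top z_j)^2.$$

Since $E\big||z_i|^4-m^2\big|\le Cm^{3/2}$, the first term is $m^2/(4n)+O(\sqrt m)$. In the second, summands belonging to distinct unordered pairs are centered and uncorrelated, so the variance is $O(\gamma^2)$. Hence

$$\frac1n\operatorname{tr}(ND)=\frac{\gamma^2}{4}+O\Big(\gamma^{5/2}+\frac{\sqrt m}{n}\Big).$$

Substitution in equation E.1 proves equation 2.9. ∎

## Appendix F. Proof of Theorem 2

Every environment used below lies in $\mathcal P_{K_0}$ for an absolute $K_0$.

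**F.1 Arbitrary Rules.** Suppose two environments differ only by a shift $\ell/\sqrt n$ in the coefficient of a standard gaussian regressor. The second moment of their sample likelihood ratio is $(1-2\ell^2/n)^{-n/2}$, which is at most $e^{2\ell^2}$ for $n\ge4\ell^2$. By the Cauchy–Schwarz inequality, every event $\mathcal A$ satisfies

$$P'(\mathcal A)\ge e^{-2\ell^2}P(\mathcal A)^2. \tag{F.1}$$

First let $m\ge m_1$, and apply lemma 2 with $d=0$. Regard equation 2.8 as an event $\mathcal G$ determined by the data. If the signal is $b'$, the error is $R^{b'}=|u|^2+(\beta-b')^2$. For fixed data in $\mathcal G$,

$$R^{b'}(\hat\alpha)-R^{b'}(\alpha_\pm)\ge-2C_1\frac{\sqrt m}{n}+2(b'-b)\{\beta(\alpha_\pm)-\beta(\hat\alpha)\}.$$

Put $\ell=8C_1+4$, and split $\mathcal G$ into two parts.

- If $\beta(\hat\alpha)$ is at most the midpoint of $\beta(\alpha_-)$ and $\beta(\alpha_+)$, comparison with $\alpha_-$ gives regret at least $\sqrt m/n$ for $b'=b+\ell/\sqrt n$.
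- Otherwise, comparison with $\alpha_+$ gives the same regret for $b'=b-\ell/\sqrt n$.

One part has probability at least $0.47$ under $b$. By equation F.1, it has probability bounded below under the corresponding $b'$.

Now let $m<m_1$. Take $x\sim N(0,I)$ and the teachers $0$ and $\theta'=(\ell/\sqrt n,0,\dots,0)$, where now $\ell^2=100m_1$. Under $\theta'$,

$$E|\bar\theta(0)-\theta'|^2=\frac{m}{n-m-1}\le\frac{3m_1}{n}.$$

Thus $|\bar\theta(0)-\theta'|^2\le\ell^2/(8n)$ with probability at least $3/4$. Split this event according to whether $|\bar\theta(\hat\alpha)-\theta'|\ge\ell/(2\sqrt n)$. If so, the regret for the teacher $\theta'$ is at least $\ell^2/(8n)$. If not, the regret for the teacher $0$ is at least $\ell^2/(4n)$. Equation F.1 applies again.

In both cases we obtain $\mathcal R_{\rm F}\ge\mathcal R_{\rm all}\ge c\sqrt m/n$.

**F.2 Fisher Rules.** It remains to prove $\mathcal R_{\rm F}\ge c\gamma^2$. Decrease $\gamma_1$ so that $\gamma_1\le8\cdot10^{-4}$ and $C_2\sqrt{\gamma_1}\le1/80$. If $\gamma\ge\gamma_1$, use theorem 1 with $\Lambda=2$ and $\gamma_0=\gamma_1$. If $m<m_1$ or $\gamma^2\le80(C_1+C_2)\sqrt m/n$, use section F.1.

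In the remaining case, apply lemmas 2 and 3 with $d=\gamma^2/8$. Put

$$\rho_0=\rho,\qquad\rho_1=\rho+\tfrac14\gamma^2a^2(1-2a).$$

For $j=0,1$, we have $\sup_\alpha|R-\rho_j|\le\gamma^2/40$ with $\mathbb P_j$-probability at least $0.9$.

If $\alpha\le n$, equation 2.7 gives $\rho_0(\alpha)\ge\rho_0(\alpha_+)+\gamma^2/8$.

If $\alpha>n$, then $a<1/2$, so $\rho_1(\alpha)\ge\rho(\alpha_+)$. At $\alpha_-$ we have $a\ge1/1.01$, and therefore

$$\rho_1(\alpha_-)\le\rho(\alpha_+)+\gamma^2/8-0.24\gamma^2\le\rho_1(\alpha)-\gamma^2/10.$$

By lemma 1, the event $\{\hat\alpha\le n\}$ has the same probability under $\mathbb P_0$ and $\mathbb P_1$. Under at least one of them, the regret is consequently at least $\gamma^2/20$ with probability at least $0.4$. Since $\mathbb P_1$ is a mixture of environments in $\mathcal P_{K_0}$, the bound follows. ∎

## Appendix G. Proof of Theorem 3

We use the notation of appendix A, with $h=h_1+h_2$ and $\Omega_*=\Omega\cap\bigcap_i\Omega^i$. We show that each criterion $\Gamma\in\{CV,C_L\}$ satisfies, on $\Omega_*$ and for all $s\in[0,1]$,

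$$\big|\Gamma(s)-|\boldsymbol\epsilon|^2/n-R(s)\big|\le\zeta_1h(s)+\zeta_2h(s)^2. \tag{G.1}$$

Here $\zeta_1,\zeta_2$ are random variables that do not depend on $s$, with

$$\|\zeta_1\|_2\le Cn^{-1/2},\qquad\|\zeta_2\|_2\le\begin{cases}Cn^{-1/2}&\text{for }CV,\\ C(n^{-1/2}+\gamma)&\text{for }C_L.\end{cases} \tag{G.2}$$

In each case, the difference in equation G.1 is a polynomial in $h_1,h_2$ with holomorphic coefficients. By equation A.2, it suffices to bound each coefficient in $L^2$ at a fixed $s\in U$.

**G.1 Cross Validation.** The difference equals

$$-2\sum_\mu h_\mu\frac1n\sum_i\epsilon_ix_i^\top f_\mu^i+\sum_{\mu,\nu}h_\mu h_\nu\frac1n\sum_i\{f_\mu^{i\top}x_ix_i^\top f_\nu^i-f_\mu^\top\Sigma f_\nu\}.$$

By equation A.3, replacing $f_\mu^\top\Sigma f_\nu$ with $f_\mu^{i\top}\Sigma f_\nu^i$ costs $O(n^{-1/2})$ in $L^2$. It remains to bound averages of

$$\psi_i=\epsilon_ix_i^\top f_\mu^i\qquad\text{or}\qquad\psi_i=f_\mu^{i\top}(x_ix_i^\top-\Sigma)f_\nu^i.$$

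Let $E_i$ integrate over example $i$. Then $E_i\psi_i=0$, so for $i\ne j$,

$$E[\psi_i\overline{\psi_j}]=E\big[(\psi_i-E_j\psi_i)\overline{(\psi_j-E_i\psi_j)}\big].$$

Replacing $f^i$ by $f^{\{i,j\}}$ in $\psi_i$ gives a variable that does not depend on example $j$. Both $f^i$ and $f^{\{i,j\}}$ are independent of example $i$. Equation A.3 therefore yields

$$\|\psi_i\|_2\le C,\qquad\|\psi_i-E_j\psi_i\|_2\le Cn^{-1/2}.$$

Thus $E|\sum_i\psi_i|^2\le Cn$, which proves equation G.2 for $CV$.

**G.2 The Criterion $C_L$.** The difference equals

$$\sum_{\mu,\nu}h_\mu h_\nu f_\mu^\top(F-\Sigma)f_\nu-2h_1\frac{1-s}{\sqrt\gamma}1_\Omega\Big\{\xi^\top B\xi-\frac{\operatorname{tr}(BF)}{n}\Big\}-2h_2\,\xi^\top f_2.$$

Given $X$, the two linear coefficients are centered with variance at most $C/n$.

For the quadratic coefficients, write $\xi=F^{1/2}g_0/\sqrt n$, where $g_0\sim N(0,I_m)$ is independent of $X$. Define $f_\mu^\circ$ from $f_\mu$ by dropping the indicator and replacing $F$ with $\Sigma$, both in $B$ and in this expression for $\xi$. On $\Omega$, the resolvent and the square root each change by at most $C\|F-\Sigma\|$. Hence $\|f_\mu-f_\mu^\circ\|_p\le C\sqrt\gamma$, and

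$$\|f_\mu^\top(F-\Sigma)f_\nu-f_\mu^{\circ\top}(F-\Sigma)f_\nu^\circ\|_2\le C\gamma.$$

Given $g_0$, the second form is an average of $n$ independent centered variables, and its $L^2$ norm is at most $Cn^{-1/2}$. This proves equation G.2 for $C_L$.

**G.3 From the Criterion to the Regret.** Put $V=\gamma+1_\Omega|\xi|^2$, so that $\|V\|_2\le C\gamma$. On $\Omega$ we have $s\theta^*=(1-s)\xi-B^{-1}\Delta$. Therefore

$$h(s)^2\le C\{V+R(s)\},\qquad\min_sR(s)\le R(0)\le CV.$$

Let $G$ be the regret of the minimizer of $\Gamma$. Applying equation G.1 at that minimizer and at a minimizer of $R$ gives, on $\Omega_*$,

$$G\le C\zeta_1\sqrt{V+G}+C\zeta_2(V+G).$$

If $C\zeta_2\le1/2$, this implies $G\le C'(\zeta_1\sqrt V+\zeta_1^2+\zeta_2V)$. The opposite event has probability at most $C'\|\zeta_2\|_2^2$. Thus

$$E\min\{1,G\}\le C\big(\sqrt\gamma\,\|\zeta_1\|_2+\|\zeta_1\|_2^2+\gamma\|\zeta_2\|_2+\|\zeta_2\|_2^2+ne^{-cn}\big).$$

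Since $\sqrt{\gamma/n}=\sqrt m/n$, substituting equation G.2 gives both bounds. ∎

## References

Bousquet, O., & Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research, 2*, 499–526.

Efron, B., & Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics, 9*, 586–596.

El Karoui, N. (2009). Concentration of measure and spectra of random matrices: Applications to correlation matrices, elliptical distributions and beyond. *Annals of Applied Probability, 19*, 2362–2405.

Golub, G. H., Heath, M., & Wahba, G. (1979). Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics, 21*, 215–223.

Hastie, T., Montanari, A., Rosset, S., & Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics, 50*, 949–986.

Juditsky, A., Rigollet, P., & Tsybakov, A. B. (2008). Learning by mirror averaging. *Annals of Statistics, 36*, 2183–2206.

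Kneip, A. (1994). Ordered linear smoothers. *Annals of Statistics, 22*, 835–866.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Annals of Statistics, 14*, 1101–1112.

Luo, K., Li, Y., & Sur, P. (2024). *ROTI-GCV: Generalized cross-validation for right-rotationally invariant data*. arXiv:2406.11666.

MacKay, D. J. C. (1992). Bayesian interpolation. *Neural Computation, 4*, 415–447.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics, 15*, 661–675.

Murata, N., Yoshizawa, S., & Amari, S. (1994). Network information criterion—Determining the number of hidden units for an artificial neural network model. *IEEE Transactions on Neural Networks, 5*, 865–872.

Olkin, I., & Rubin, H. (1964). Multivariate beta distributions and independence properties of the Wishart distribution. *Annals of Mathematical Statistics, 35*, 261–269.

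Park, H., Murata, N., & Amari, S. (2004). Improving generalization performance of natural gradient learning using optimized regularization by NIC. *Neural Computation, 16*, 355–382.

Patil, P., Wei, Y., Rinaldo, A., & Tibshirani, R. J. (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. In *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*.

Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. *Journal of the Royal Statistical Society B, 36*, 111–133.

Su, B., Huang, J., Jin, J., & Zhao, B. (2025). *On self-training of summary data with genetic applications*. arXiv:2503.12155.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In Y. C. Eldar & G. Kutyniok (Eds.), *Compressed sensing: Theory and applications* (pp. 210–268). Cambridge: Cambridge University Press.
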